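# Separable affine equilibrium problems with blocks of bounded size: one coupling constraint is easy, two are PPAD-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of solving exactly a separable affine equilibrium problem over a product of boxes, with rational data, linear coupling constraints and no monotonicity assumption. With two coupling constraints the problem is PPAD-complete, even if the number of variables of each subsystem is bounded by an absolute constant. With one coupling constraint and subsystems of any bounded size, a price decomposition method solves it in polynomial time. For any fixed number of coupling constraints and subsystems of bounded size, these constraints can be met to relative accuracy $\epsilon$ in time polynomial in the input size and $1/\epsilon$.

**Keywords:** Equilibrium problem, Lagrangian decomposition, nonmonotone variational inequality, PPAD, polymatrix game.

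## 1 Introduction

Lagrangian duality turns a separable equilibrium problem with $m$ coupling constraints into a search for $m$ prices. In the framework of Marcotte and Zhu [15], this reduction needs no monotonicity, whereas the decomposition algorithms need strong monotonicity. Polynomial algorithms exist for monotone affine problems (Kojima, Mizuno and Yoshise [14]) and under the Minty condition (Anagnostides et al. [2]), but they make no use of separability. We ask whether the decomposable structure alone, with many small subsystems and a few prices, makes an equilibrium problem tractable.

For affine problems over boxes, with subsystems of bounded size, we show that the answer changes between one price and two. Computing an exact equilibrium is PPAD-complete for $m=2$, once the size bound exceeds an absolute constant (Theorem 1). It is thus as hard as computing a Nash equilibrium of an arbitrary bimatrix game. For $m=1$, the number of coordination steps is linear in the number of subsystems (Theorem 2). For fixed $m$, the difficulty disappears if the subsystems have unique responses, or if moderate accuracy suffices (Theorem 3).

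The closest hardness results concern two-dimensional fixed points (Chen and Deng [5]), bimatrix games of constant rank (Mehta [16]), graphical games of bounded pathwidth (Elkind, Goldberg and Goldberg [9]) and polymatrix games on trees (Deligkas, Fearnley and Savani [7]). In these works, a circuit is either part of the input, or is evaluated inside one large subsystem or along a long chain of players. None of these devices is available here. Each subsystem sees only the prices, and the responses of all the subsystems divide the price plane into polynomially many regions. Our reduction stores the computation in the choice among the multiple equilibria of the subsystems. It borrows the encoding of many equations by a single one from knapsack reductions (Karp [13]), and the idea of erasing a computation by means of its inverse from Bennett [3]. It also shows that two-action polymatrix games remain hard when all paths of the interaction graph have bounded length (Corollary 1).

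On the positive side, polynomial algorithms are known for local minima of separable indefinite quadratic knapsack problems (Vavasis [18]) and for games of rank one (Adsul et al. [1]). They rely on an objective function and on a monotone path, respectively. Our method for $m=1$ is a bracketing version of the mountain climbing theorem (Whittaker [19], Goodman, Pach and Yap [11]).

## 2 Basic definitions and properties

Let $X=X_1\times\dots\times X_I$, where each $X_i$ is a bounded box with at most $d$ coordinates, and let

$$\Phi(x,y)=\sum_{i=1}^I\langle M_ix_i+c_i,\;y_i-x_i\rangle,\qquad \Theta(x)=\sum_{i=1}^I A_ix_i-b\in R^m .$$

All data are rational and written in binary. The square matrices $M_i$ are arbitrary. Let $C$ be either $R^m_+$ (inequality constraints) or $\{0\}$ (equality constraints), with dual cone $C^*=R^m_+$ or $R^m$, respectively. We assume that $\Gamma=\{x\in X:\Theta(x)\in -C\}$ is nonempty. The **separable equilibrium problem** SEP$(m,d)$ asks for a rational $x\in\Gamma$ such that

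$$\Phi(x,y)\ge 0\quad\forall y\in\Gamma. \tag{1}$$

A variable $\xi\in[\underline\xi,\overline\xi]$ is **balanced** for a number $g$, called its **cost**, if

$$g>0\Rightarrow\xi=\underline\xi,\qquad g<0\Rightarrow\xi=\overline\xi .$$

For a price vector $p$, let $S_i(p)$ be the set of $x_i\in X_i$ whose coordinates are balanced for the corresponding coordinates of $M_ix_i+c_i+A_i^Tp$. Put $S(p)=\prod_iS_i(p)$. The dual mapping of [15] is $\Omega(p)=\Theta(S(p))$. By linear programming duality, $x$ solves (1) if and only if there is $p\in C^*$ such that

$$\text{(GES)}\qquad x\in S(p),\qquad \langle\Theta(x),p'-p\rangle\le0\quad\forall p'\in C^*.$$

For $P=C^*\cap[-\bar R,\bar R]^m$, we denote by (GES$_P$) the same system with $P$ in place of $C^*$.

The class **PPAD** (Papadimitriou [17]) consists of the total search problems that reduce in polynomial time to END OF THE LINE, which we use in the form given in [6]. The input is a pair of Boolean circuits $\mathrm{succ},\mathrm{pred}:\{0,1\}^n\to\{0,1\}^n$ with $\mathrm{pred}(0)=0\ne\mathrm{succ}(0)$. One must find $v$ such that

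$$\mathrm{pred}(\mathrm{succ}(v))\ne v\qquad\text{or}\qquad \mathrm{succ}(\mathrm{pred}(v))\ne v\ne0. \tag{2}$$

**Lemma 1** *One can compute in polynomial time a number $\bar R$ such that every solution of (GES$_P$) solves (GES). The problem SEP$(m,d)$ belongs to PPAD.*

**Proof.** Let $\operatorname{viol}(x)=\max\{\langle p,\Theta(x)\rangle:p\in C^*,\ \|p\|_\infty\le1\}$. Hoffman's bound [12] gives $\operatorname{dist}(x,\Gamma)\le\kappa\operatorname{viol}(x)$ on $X$. The usual determinant estimates provide such a $\kappa$ of polynomial length. Let $\Lambda$ bound the norm of $(M_ix_i+c_i)_i$ on $X$, and take $\bar R>\kappa\Lambda$.

If $(x,p)$ solves (GES$_P$), then $\langle p,\Theta(x)\rangle=\bar R\operatorname{viol}(x)$. For the point $y$ of $\Gamma$ nearest to $x$,

$$0\le\Phi(x,y)+\langle p,\Theta(y)-\Theta(x)\rangle\le(\kappa\Lambda-\bar R)\operatorname{viol}(x).$$

Hence $x\in\Gamma$ and $\langle p,\Theta(x)\rangle=0$, which gives (GES).

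The solutions of (GES$_P$) are the fixed points of an affine mapping followed by the projection onto the box $X\times P$. Finding an exact fixed point of a self-mapping of a box, given by a circuit with sums, maxima, minima, rational constants and products by such constants, is in PPAD (Etessami and Yannakakis [10]). □

Each coordinate of $x_i\in S_i(p)$ is at its lower bound with nonnegative cost, is at its upper bound with nonpositive cost, or has zero cost. The set

$$E_i=\{(p,x_i):p\in P,\ x_i\in S_i(p)\}$$

is therefore the union of at most $3^d$ explicit polytopes, which we call its **pieces**.

## 3 Two Coupling Constraints

We first construct subsystems that behave as memory cells controlled by two prices. We then describe two operations on this memory, and combine them into a reduction.

Let $J$ be a finite set of **cells** and $D=\{0,\frac12,1,\frac32,2\}$. An **additive** function on $D^J$ has the form $L(a)=L_0+\sum_jL_j(a_j)$. It is always given by its rational constant $L_0$ and its rational **tables** $L_j$. It **involves** cell $j$ if $L_j\neq0$.

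A **schedule** is a sequence of stages $(H^k,\mu^k)$, $k=1,\dots,T$, where $H^k:D^J\to R^2$ is additive and $\mu^k\in\{0,1\}^J$. We require that

$$H^1=(2,0),\qquad H^T=(0,0),\qquad \mu^1=\mu^T=0,$$

and that $H^1$ and $H^T$ involve no cell. Cell $j$ is **forced** at stage $k$ if $\mu^k_j=1$. The **load** of the schedule is the largest number of times that the pair $(H_j^k,\mu_j^k)$ of a single cell changes with $k$.

Write $\operatorname{mid}$ for the median of three numbers. For $q\in R^2$, let

$$\rho=\|q\|_\infty,\qquad \omega=\text{the projection of $q$ onto }[-1,1]^2,\qquad t_k=\operatorname{mid}(0,\rho-k,1).$$

For $e\in D$, let $\chi_e(\xi)=\max\{0,1-2|\xi-e|\}$. Let $\sigma$ be the function on $[0,2]$ that vanishes on $D$, equals $\frac14$ at $\frac14$ and $\frac54$, equals $-\frac14$ at $\frac34$ and $\frac74$, and is affine between these points. For $a\in[0,2]^J$, with $k$ ranging from $1$ to $T-1$, we set

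$$\mu_j(q)=\sum_k(\mu_j^{k+1}-\mu_j^k)\,t_k,$$

$$f_j(q,a_j)=\sigma(a_j)+\operatorname{mid}\big(-\mu_j(q),\;a_j-1-2\omega_2,\;\mu_j(q)\big), \tag{3}$$

$$\theta_j(q,a_j)=\sum_k\sum_{e\in D}\big(H_j^{k+1}(e)-H_j^k(e)\big)\min\{t_k,\chi_e(a_j)\}, \tag{4}$$

$$H(q,a)=(2,0)+\sum_k(H_0^{k+1}-H_0^k)\,t_k+\sum_j\theta_j(q,a_j). \tag{5}$$

A **rest point** of the schedule is a pair $(q,a)$ such that $1\le\rho\le T$, each $a_j\in[0,2]$ is balanced for $f_j(q,a_j)$, and

$$H(q,a)=\omega. \tag{6}$$

In particular $\|H(q,a)\|_\infty=1$. The rest point lies in **ring** $k$ if $k\le\rho\le k+1$.

**Lemma 2** *Given a schedule of load $\ell$ and either choice of $C$, one can construct in polynomial time an instance of SEP$(2,d)$ with $d=O(\ell+1)$, every solution of which contains a rest point among its coordinates.*

**Proof.** By (5), $H(q,a)-\omega$ is the sum of the term $(2,0)-\omega$, the terms $(H_0^{k+1}-H_0^k)t_k$, and the terms $\theta_j$. We create one subsystem for each of these terms, which we denote by $\theta$. Its variables and their costs, before prices are added, are as follows.

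| variable | range | cost |
|---|---|---|
| $u$ | $[-B,B]^2$ | $-\pi-(T,T)$ |
| $\pi$ | $[-T,T]^2$ | $u-\theta(\pi,a_j)$ |
| $a_j$ (only if $\theta=\theta_j$) | $[0,2]$ | $f_j(\pi,a_j)$ |

Once zero terms are dropped, $\theta$ and $f_j$ are computed by affine operations and $O(\ell+1)$ positive parts. Take $B$ larger than the modulus of every value occurring in these computations on $[-T,T]^2\times[0,2]$. Replace each positive part $\max\{0,g\}$, in the order of computation, by a new variable $\xi\in[0,B]$ with cost $\xi-g$. This variable is balanced exactly when $\xi=\max\{0,g\}$. All costs are now affine, and each subsystem has $O(\ell+1)$ variables.

Let $\Theta$ be the sum of the vectors $u$ of all subsystems. Clearly $\Gamma\ne\emptyset$.

Consider a solution with multiplier $p$. Put $q'=p-(T,T)$, and let $q$ be the projection of $q'$ onto $[-T,T]^2$. With prices included, the cost of $u$ is $q'-\pi$. If $\pi_l>q'_l$, then $u_l=B$, so the cost of $\pi_l$ is positive and $\pi_l=-T$. Likewise, $\pi_l<q'_l$ implies $\pi_l=T$. Hence $\pi=q$ in every subsystem. Since $\pi$ is balanced, summing over the subsystems shows that $\Theta_l-(H_l(q,a)-\omega_l)$ is nonnegative if $q_l=-T$, nonpositive if $q_l=T$, and zero otherwise.

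If $\rho=T$, then (4) and (5) telescope to $H(q,a)=0$. Thus $q_l=-T$ would give $\Theta_l\ge1$, which is infeasible. Similarly, $q_l=T$ would give $\Theta_l\le-1$ with $p_l>0$, contrary to (GES). Therefore $\rho<T$ and (6) holds. Finally, $\rho<1$ would give $H(q,a)=(2,0)\ne\omega$. □

A rest point in ring $k$ has the following properties.

**(P1)** If cell $j$ is forced at neither of the stages $k$ and $k+1$, then $a_j\in D$.

**(P2)** Suppose that $r=1+2\omega_2$ is an integer. Then $a_j=r$ or $|a_j-r|\ge\frac12$. If cell $j$ is forced at both stages, then $a_j=r$.

**(P3)** If $a_j\in D$, then $\theta_j=(1-t_k)H_j^k(a_j)+t_kH_j^{k+1}(a_j)$. For any $a_j$, if a component of $H_j^k$ equals that of $H_j^{k+1}$, then this component of $\theta_j$ is the linear interpolation of the common table at $a_j$.

Property (P1) holds because $f_j=\sigma$ in that case. For (P2), the function $\sigma$, and hence $f_j$, has the strict sign of $a_j-r$ when $0<|a_j-r|<\frac12$. If $\mu_j(q)=1$, then $f_j$ has this sign for every $a_j\ne r$, since $|\sigma|\le\frac14$. No such point is balanced. Property (P3) follows by telescoping (4), which in ring $k$ reads

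$$\theta_j=\sum_{e}\chi_e(a_j)H_j^k(e)+\sum_e\big(H_j^{k+1}(e)-H_j^k(e)\big)\min\{t_k,\chi_e(a_j)\}.$$

A **test** is a real additive function $L$ that never takes the values $\pm1$ on $D^J$. Its **position** at $a$ is the one of the intervals $(-\infty,-1)$, $(-1,1)$, $(1,\infty)$ that contains $L(a)$. Its **window** is

$$W(L)=\{a\in D^J:|L(a)|<1\}.$$

We shall pass from a stage $(L,0)$ to a stage $(L',0)$ in two ways. An **exchange** consists of the stages

$$(L,0),\quad(L,L'),\quad(L',L'),\quad(L',0),$$

with no cell forced.

**Lemma 3** *If a rest point $(q,a)$ lies in one of the three rings of an exchange between tests $L$ and $L'$, then $a$ belongs to exactly one of $W(L)$ and $W(L')$.*

**Proof.** By (P1) and (P3), $a\in D^J$ and $H(q,a)$ is a convex combination of the values at $a$ of two consecutive stages. If $a$ lies in both windows, then $\|H(q,a)\|_\infty<1$. If it lies in neither, the component shared by the two stages has modulus greater than $1$. Both cases contradict (6). □

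An **address** for cell $j$ is an additive function $\nu:D^J\to\{0,1,2\}$ that does not involve $j$. Tests $L$ and $L'$ are **compatible** for $(j,\nu)$ if, for every choice of the states of the other cells in $D$,

(i) the position of each test is constant as $a_j$ ranges over the elements of $D$ greater than $\nu$, and is also constant as $a_j$ ranges over those less than $\nu$;

(ii) $L$ and $L'$ have the same position when $a_j=\nu$.

This relation is symmetric in $L$ and $L'$. Put $\eta=(\nu-1)/2$. A **write** on cell $j$, between compatible tests, consists of the stages

$$(L,0),\quad(L,\eta),\quad(L,\eta)^*,\quad(L',\eta)^*,\quad(L',\eta),\quad(L',0).$$

Cell $j$ is forced at the two starred stages, and no other cell is forced.

**Lemma 4** *The five rings of a write contain no rest point.*

**Proof.** Let $(q,a)$ be such a rest point. By (P1), all cells other than $j$ have their states in $D$. The function $\eta$ does not involve $j$ and $|\eta|\le\frac12$, so (P3) and (6) give $|\omega_2|\le\frac12$. Since $\|\omega\|_\infty=1$, we must have

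$$H_1(q,a)=\pm1. \tag{7}$$

In the first and fifth rings, $a_j\in D$ and $H_1(q,a)$ is $L(a)$ or $L'(a)$, which contradicts (7).

In the other three rings, $\omega_2=\eta$. Hence (P2) applies with $r=\nu$.

In the second ring, either $a_j=\nu$ and $H_1(q,a)=L(a)$, or $|a_j-\nu|\ge\frac12$. In the latter case, by (P3), $H_1(q,a)$ is a convex combination of values of $L$ at states of cell $j$ on one side of $\nu$. By (i), these values have the same position. In both cases (7) fails. The fourth ring is treated in the same way with $L'$.

In the third ring, $a_j=\nu$ and $H_1(q,a)$ is a convex combination of $L(a)$ and $L'(a)$. By (ii), (7) fails again. □

Writes allow us to add equations to a window. Suppose that the test $L$ does not involve $j$ and that $|L|\le\Lambda$. For an address $\nu$, put

$$L'=L+3(1+\Lambda)(a_j-\nu). \tag{8}$$

Then $L'=L$ if $a_j=\nu$, while $L'>1$ if $a_j>\nu$ and $L'<-1$ if $a_j<\nu$. Thus $L'$ is a test compatible with $L$, and

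$$W(L')=W(L)\cap\{a:a_j=\nu(a)\}.$$

We call this write the **definition** $a_j:=\nu$.

It remains to connect the test $2$, whose window is empty, to the test $0$, whose window is all of $D^J$. We do so in such a way that exchanges alter the window only at solutions of (2).

**Theorem 1** *There is an absolute constant $d_0$ such that SEP$(m,d)$ is PPAD-complete for all $m\ge2$ and $d\ge d_0$. This holds for equality constraints, and also for inequality constraints that satisfy Slater's condition.*

**Proof.** Membership was shown in Lemma 1. Since vacuous constraints can be added, it suffices to prove hardness for $m=2$. Take an instance of END OF THE LINE.

*The cells.* Write $[\,\cdot\,]$ for the truth value of a statement. Cell $j$ carries the bit $[a_j=2]$. We use one cell with state $s$, and two registers $v$ and $w$ of $n$ cells each. A register is *Boolean* if all its states lie in $\{0,2\}$, and is then identified with the string of its bits. Consider three circuits:

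- $\mathcal S(s,v)$ returns $\mathrm{succ}(v)$ if $s=2$, and $v$ otherwise;
- $\mathcal P(s,w)$ returns $\mathrm{pred}(w)$ if $s=2$, and $w$ otherwise;
- $\mathcal Z(w)$ returns $[w=0]$.

We build them with bounded fan-out, from gates that take the conjunction of two literals, possibly equal. Each gate receives a cell $j$ of its own. The sum $\nu_j$ of its two input literals is an address. We call the gate *correct* if $a_j=\nu_j$; its bit is then the required conjunction. Let $z$ be the bit of the output gate of $\mathcal Z$.

*A chain starting from the test $0$.* Make the definitions $v_l:=0$ for $l=1,\dots,n$. The window becomes $\{v=0\}$. Let $\psi(0)=0$, $\psi(2)=1$, and $\psi=n+1$ on the rest of $D$. Set

$$L_1=1+\frac1n\Big(\sum_l\psi(v_l)-\frac12\Big),\qquad L_2=L_1-[s\ne0].$$

Both are tests, and $W(L_1)=\{v=0\}$. Pass to $L_1$ by an exchange. The tests $L_1$ and $L_2$ agree when $s=0$, and neither varies over the states $s>0$. So we can pass to $L_2$ by a write on $s$ with address $0$. We have

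$$W(L_2)=\{v\text{ is Boolean, and } s\ne0\text{ or }v=0\}.$$

Next, define the gates of $\mathcal S$ in topological order. Define each $w_l$ as twice the corresponding output bit of $\mathcal S$. Then define the gates of $\mathcal P$ and of $\mathcal Z$. Each definition concerns a cell that the current test does not involve.

Call $a$ *regular* if both registers are Boolean and all gates are correct. The last test $L_A$ of this chain has the window

$$W(L_A)=\{a\text{ regular}:\ (s\ne0\text{ or }v=0)\text{ and }w=\mathcal S(s,v)\}. \tag{9}$$

*A chain starting from the test $2$.* Let $g_0,g_1,\dots$ be a list of the functions $[w_l\notin\{0,2\}]$, and of the functions $2(a_j-\nu_j)$ for the gates of $\mathcal Z$. They are additive, with integer values of modulus at most $4$. Hence

$$V=3\sum_h5^hg_h$$

is an additive function with values in $3\mathbb Z$. It vanishes exactly when $w$ is Boolean and all gates of $\mathcal Z$ are correct. Let $\phi(0)=0$, $\phi(2)=2$, and $\phi=1$ on the rest of $D$. Consider the tests

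$$L_3=V+3z-\tfrac32,\qquad L_4=V+\phi(s)+z-\tfrac32 .$$

The window of $L_3$ is empty. Pass from $2$ to $L_3$ by an exchange.

We claim that $L_3$ and $L_4$ are compatible for the cell $s$ and the address $2z$. They are equal when $s=2z$, which gives (ii). The test $L_3$ does not involve $s$. If $V\ne0$, the position of $L_4$ is determined by the sign of $V$. If $V=0$, then $|L_4|=\frac12$ for every $s\ne2z$. This gives (i). Pass to $L_4$ by a write. We have

$$W(L_4)=\{V=0,\ s\ne2z\}.$$

Next, define the gates of $\mathcal P$. Define each $v_l$ as twice the corresponding output bit of $\mathcal P$. Then define the gates of $\mathcal S$. The last test $L_B$ of this chain has the window

$$W(L_B)=\{a\text{ regular}:\ s\ne2[w=0]\text{ and }v=\mathcal P(s,w)\}. \tag{10}$$

*The schedule.* Follow the second chain from $2$ to $L_B$, exchange $L_B$ for $L_A$, and follow the first chain backwards from $L_A$ to $0$. The reverse of a write is a write. For the exchange in the first chain, we use the exchange between the same two tests in the opposite order.

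The number of stages is polynomial. Each definition (8) multiplies the bound $1+\Lambda$ by at most $7$, so all numbers have polynomial length. There are only three exchanges. Each write changes the tables of the cell written and of the cells involved in its address, and of no other cell. Each cell is written at most twice and, by the bound on the fan-out, is involved in a bounded number of addresses. The load is therefore bounded by an absolute constant.

Lemma 2 now yields an instance of SEP$(2,d_0)$. For inequality constraints, Slater's condition holds at any point where all the vectors $u$ equal $(-B,-B)$.

*The solutions.* Any solution of this instance provides a rest point $(q,a)$. By Lemma 4 it does not lie in a write. By Lemma 3 it does not lie in either of the two exchanges between tests with equal windows. Hence $a$ belongs to exactly one of the sets (9) and (10). In particular, $a$ is regular.

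If $s=0$, both sets impose $v=w=0$. If $s\in\{\frac12,1,\frac32\}$, both impose $v=w$. Therefore $s=2$, and exactly one of the statements

$$\text{(A)}\ \ w=\mathrm{succ}(v),\qquad\qquad\text{(B)}\ \ w\ne0\text{ and }v=\mathrm{pred}(w)$$

is true.

If only (B) holds, then $\mathrm{succ}(\mathrm{pred}(w))\ne w\ne0$, and $w$ solves (2). Suppose that only (A) holds. If $\mathrm{pred}(w)=v$, the failure of (B) gives $w=0$. Then $v=0$ and $\mathrm{succ}(0)=0$, which is excluded. Hence $\mathrm{pred}(\mathrm{succ}(v))\ne v$, and $v$ solves (2). □

We have not tried to minimize $d_0$. If piecewise affine costs with a bounded number of pieces are allowed, the proof of Lemma 2 shows that five variables per subsystem suffice. The matrices $M_i$ of the construction are not symmetric, so Theorem 1 makes no claim about stationary points of separable optimization problems.

## 4 Dual-based Decomposition Methods

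We first consider $m=1$, and write $P=[\underline p,\overline p]$. Ordinary bisection on the price does not apply, since $\Omega(p)$ need not be an interval. Following the graph of $S$ may take exponential time. For example, let $X_i=[-1,1]$, $M_i=-i$, $c_i=0$ and $A_i=1$. The graph of $S_i$ is a zigzag that turns at $p=\pm i$. By induction on $I$, the graph of $S$ is a single polygonal line that crosses $p=0$ exactly $3^I$ times. The method below works instead with one short path for each subsystem.

**Lemma 5** *If $m=1$, each $E_i$ contains a polygonal path with at most $3^d$ edges, from price $\underline p$ to price $\overline p$. It can be computed by solving $2^{O(d)}$ linear programs.*

**Proof.** The set $S_i(p)$ is the fixed point set of a self-mapping of $X_i$ that is jointly continuous in $(p,x_i)$. By Browder's theorem [4], the set of fixed points of such a family has a connected subset that meets both ends of the parameter interval. Hence there is a sequence of distinct pieces of $E_i$ in which consecutive pieces intersect, the first meets $p=\underline p$, and the last meets $p=\overline p$. Find it by searching the intersection graph of the pieces. Choose a point in each of these intersections, and join consecutive points by segments. □

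Fix these paths. An **arc** is a portion of one of them, possibly reduced to a point, and traversed in either direction. For a family $\alpha=(\alpha_i)$ of points, one on each path, let $\Theta(\alpha)$ be the value of $\Theta$ at their primal parts.

A **bracket** $[\alpha,\beta]$ is a family of arcs $[\alpha_i,\beta_i]$, one for each subsystem, with two properties. First, for some $p^-\le p^+$, every arc starts at price $p^-$, ends at price $p^+$, and has all its prices in $[p^-,p^+]$. Second, $\Theta(\alpha)\Theta(\beta)\le0$.

**BRACKETING ALGORITHM** (one coupling constraint)

DUAL STEP

If no arc has a vertex in its interior, stop. Otherwise, choose a vertex of lowest price $p'$ among the interior vertices of all the arcs. Call it $\lambda_i$, where $i$ is its subsystem. Let $\tau_i$ be a vertex or endpoint of $[\alpha_i,\lambda_i]$ of highest price $p''$.

PRIMAL STEP

Each subsystem $j\ne i$ returns the first points $\lambda_j$ and $\tau_j$ of its arc at which the price equals $p'$ and $p''$, respectively.

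UPDATE

Replace $[\alpha,\beta]$ by one of the families $[\alpha,\tau]$, $[\lambda,\tau]$, $[\lambda,\beta]$ for which the product of the values of $\Theta$ at the two ends is nonpositive.

**Theorem 2** *The problem SEP$(1,d)$ can be solved exactly with at most $3^dI$ iterations of the bracketing algorithm. The total time is $2^{O(d)}$ times a polynomial in the input size.*

**Proof.** By Lemma 1, it suffices to solve (GES$_P$). Let $\alpha$ and $\beta$ be the initial and final points of the paths of Lemma 5. If $\Theta(\alpha)\le0$, then $\alpha$ solves (GES$_P$). If $\Theta(\beta)\ge0$, then $\beta$ does. Otherwise the whole paths form a bracket, from which we start.

Consider one iteration. We have $p^-\le p'\le p''\le p^+$. Hence the points $\lambda_j$ and $\tau_j$ exist, and $\lambda_j$ does not come after $\tau_j$. The prices on the three new families are bounded as follows.

- On $[\alpha,\tau]$ they lie in $[p^-,p'']$, by the choice of $\tau$.
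- On $[\lambda,\tau]$ and $[\lambda,\beta]$ they are at least $p'$. Indeed, the lowest price on an arc occurs at an endpoint or at an interior vertex.
- On $[\lambda,\tau]$ they are at most $p''$, since these arcs are contained in $[\alpha_i,\lambda_i]$ and in the arcs $[\alpha_j,\tau_j]$. On $[\lambda,\beta]$ they are at most $p^+$.

Moreover, two consecutive terms of the sequence $\Theta(\alpha),\Theta(\tau),\Theta(\lambda),\Theta(\beta)$ have a nonpositive product. The update is therefore possible, and it produces a bracket.

The new arcs are contained in the old ones, and $\lambda_i$ is interior to none of them. The number of interior vertices thus decreases, and the algorithm stops within $3^dI$ iterations.

At termination, all arcs are segments. For $t\in[0,1]$, the points $(1-t)\alpha_i+t\beta_i$ belong to $E_i$ and have a common price. The value of $\Theta$ at these points is affine in $t$ and has a zero in $[0,1]$. This zero solves (GES$_P$).

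Finally, each point generated during the iterations is either a vertex of a path, or the unique point of an edge whose price equals that of some vertex. All numbers therefore have polynomial length. □

We now show that Theorem 1 depends on both multiple local equilibria and high accuracy. The argument is the familiar enumeration of regions in a price space of fixed dimension (see Devanur and Kannan [8]).

Let $N(p)$ be the normal cone to $C^*$ at $p$. Let $\Delta=\max_i\max_{x_i\in X_i}\|A_ix_i\|_\infty$, which we assume positive. An **$\epsilon$-solution** is a pair $(x,p)$ such that $p\in P$, $x\in S(p)$, and $\Theta(x)$ is within $\epsilon\Delta$ of $N(p)$ in the maximum norm.

**Theorem 3** *Assume that $m$ and $d$ are fixed.*

*(i) If each $S_i$ is single-valued, then SEP$(m,d)$ can be solved in polynomial time.*

*(ii) In general, an $\epsilon$-solution can be found in time polynomial in the input size and $1/\epsilon$.*

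*(iii) If $m\ge2$ and $d\ge d_0$, then $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ in (ii), unless every problem in PPAD can be solved in polynomial time.*

**Proof.** (i) Project all pieces onto the price space. The hyperplanes that define these projections and $P$ form an arrangement with polynomially many relatively open faces, which can be listed in polynomial time. On a face contained in $P$, the cone $N(p)$ is a constant cone $N$.

For each such face, choose for each $i$ a piece whose projection contains the face. Then solve the linear system which requires $(p,x_i)$ to lie in the chosen pieces, $p$ to lie in the closure of the face, and $\Theta(x)\in N$. Any solution of this system solves (GES). By single-valuedness, the system is feasible for a face that contains an equilibrium price.

(ii) Let $\delta=\epsilon\Delta/I$. Subdivide the pieces of $E_i$ by the conditions $\|A_ix_i-g_i\|_\infty\le\delta/2$, with labels $g_i\in\delta\mathbb Z^m$. Form the arrangement of the projections of the smaller pieces, and take one price $p$ in each face contained in $P$.

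The sums $\sum_ig_i$ of the labels available at $p$ take polynomially many values, which can be listed by dynamic programming over $i$. Accept a sum if $\sum_ig_i-b$ is within $I\delta/2$ of $N(p)$. Some sum is accepted on a face that contains an equilibrium price, and every accepted sum yields an $\epsilon$-solution.

(iii) Given an $\epsilon$-solution, fix pieces that contain it and the smallest face of $C^*$ that contains its price. Let $N$ be the normal cone at that price. Minimizing the distance from $\Theta(x)$ to $N$ under these restrictions is a linear program of polynomial size. Its value is zero or at least $2^{-Q}$, where $Q$ is polynomial in the input size. If $\epsilon\Delta<2^{-Q}$, the value is zero and the program yields an exact solution. The claim follows from Theorem 1. □

We close with a consequence for games. In a **two-action polymatrix game**, player $l$ chooses a probability $\xi_l\in[0,1]$. The difference between the expected costs of the player's two actions is an affine function $G_l$ of the choices of the others. A Nash equilibrium is a point at which every $\xi_l$ is balanced for $G_l$. Two players are adjacent in the interaction graph if the function of one depends on the choice of the other.

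**Corollary 1** *Consider rational two-action polymatrix games in which the removal of $m$ players leaves connected components of at most $c$ players. Computing an exact Nash equilibrium takes polynomial time if $m=1$ and $c$ is fixed. It is PPAD-complete if $m=2$ and $c\ge2d_0$.*

**Proof.** For $m=1$, regard the choice of the removed player as a price in $[0,1]$, the negative of that player's function as $\Theta$, and the components as subsystems. Lemma 5 and the solution of (GES$_P$) in Theorem 2 apply unchanged, because they never use the fact that the price enters the costs through $A_i^T$.

For $m=2$, membership in PPAD follows as in Lemma 1. For hardness, take the system (GES$_P$) of an instance from Theorem 1, and rescale all variables to $[0,1]$. The two prices become players with costs $-\Theta_1$ and $-\Theta_2$.

The cost $G_l$ of a primal variable may depend on $\xi_l$ itself. To remove this dependence, we use a standard gadget (see [6]). Add a player $\xi'_l$ with cost $-G_l$, and give $\xi_l$ the cost $\xi'_l-\frac12$. At an equilibrium, $G_l>0$ forces $\xi'_l=1$ and then $\xi_l=0$, while $G_l<0$ forces $\xi_l'=0$ and then $\xi_l=1$. Every Nash equilibrium thus solves (GES$_P$). Removing the two price players leaves components of at most $2d_0$ players. □
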